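# How Many Views Does a Rough Object Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Views of an unknown object are planned adaptively in the hope of needing fewer of them. We compute the saving in the model of Yang (2023), where a camera circles a star-shaped object whose radius is a periodic Matérn process of smoothness $\nu$. For $\nu\le1$ the object occludes itself at every scale. We determine, including the leading constant, the least number of views that leaves no unseen arc longer than $\varepsilon$. It has order $\varepsilon^{\nu-1}\sqrt{\log(1/\varepsilon)}$ for $\nu<1$ and $\log(1/\varepsilon)$ for $\nu=1$.

An algorithm with three rounds asymptotically matches a planner who knows the object. Any plan fixed in advance needs at least $1/\sqrt\nu$ times as many views. Yang's uncertainty rule is optimal up to a constant factor. At $\nu=1$ we show that it becomes Kakutani's interval splitting with ratio $\sqrt2-1$, and that its competitive ratio converges to $1.474\ldots$. No rule that is unaware of $\varepsilon$ can guarantee less than $1.442\ldots$.

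## 1 Introduction

A depth camera measures all the surface that it can see, and the surface decides what that is. This dependence separates *active reconstruction* from the sampling of a function at chosen points.

Yang (2023) introduced a model that combines such self-occlusion with a Gaussian process prior, and derived regret bounds for Next Best View (NBV) rules at smoothness $\nu=5/2$. That analysis credits each view with one measured point. Its bounds grow with the number of rounds, while its utility is capped by the number of surface points. They therefore do not tell us when a reconstruction is finished.

We ask how many views are needed to resolve the whole surface, and how many of them are saved by being active. For $\nu>1$, finitely many views see everything (Remark 4.1). For rough objects, $0<\nu\le1$, the answer is as follows. Here $L=\log(1/\varepsilon)$, $\kappa$ is the amplitude of the roughness, $W$ is an explicit perspective weight, and $\rho_\nu$ is the value of a variational problem.

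| Smoothness | Optimal number of views as $\varepsilon\to0$ |
|---|---|
| $0<\nu<1$ | $\rho_\nu^{-1}\,\kappa\,\varepsilon^{\nu-1}\sqrt{2\nu L}\,\int W$ |
| in particular $\nu=1/2$ | $\kappa\sqrt{L/(32\varepsilon)}\,\int W$ |
| $\nu=1$ | $(3\sqrt2-4)\,\kappa L\int W$ |

The factor $\sqrt\nu$ has a simple origin. A passive plan must be dense enough for the worst of the roughly $\varepsilon^{-1}$ places where the surface could hide an arc. An active planner only has to prepare for the worst of the roughly $\varepsilon^{-\nu}$ places between two typical neighbouring views. It can repair the exceptions afterwards.

**Structure of the paper.** Section 2 collects background and Section 3 discusses related work. Section 4 formulates the problem and Section 5 defines the algorithms. Section 6 states the results and Section 7 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Periodic Matérn Processes

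Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Periodic summation of the Matérn kernel with length scale $l$ gives
$$k(r)=\sum_{j\ge0}\lambda_j\cos jr,\qquad \lambda_j\propto(2\nu/l^2+j^2)^{-\nu-1/2}\quad(j\ge1),$$
with $\lambda_0>0$ (Borovitskiy et al., 2020). Its reproducing kernel Hilbert space (RKHS) is the Sobolev space of order $\nu+1/2$. For a Gaussian process $f$ with this kernel and constant mean, define $\kappa>0$ by
$$\kappa^2=\lim_{r\to0}\frac{\mathbb E(f(r)-f(0))^2}{|r|^{2\nu}}\quad(\nu<1),\qquad\kappa^2=\lim_{j\to\infty}j^3\lambda_j\quad(\nu=1).$$
For $\nu<1$, the expansion of the Bessel function gives $|k''(r)|\le C|r|^{2\nu-2}$ for $0<|r|\le\pi$. For $\nu=1$ we have $j^2\lambda_j=\kappa^2/j+O(j^{-3})$, and the increment variance is $O(r^2\log(2\pi/|r|))$.

### 2.2 Classical Results

We use Dudley's entropy bound and the Borell–TIS and Sudakov–Fernique inequalities (Adler and Taylor, 2007). Dudley's modulus of continuity shows that $f$ is Hölder continuous of every order below $\nu\le1$. It also gives a deterministic $C$ such that, almost surely for all small $r$,
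$$\sup_{|\varphi-\psi|\ge r}\frac{|f(\varphi)-f(\psi)|}{|\varphi-\psi|}\le\begin{cases}Cr^{\nu-1}\sqrt{\log(1/r)},&\nu<1,\\ C\log(1/r),&\nu=1.\end{cases}\tag{2.1}$$

We need four further facts.

- **Bernstein's inequality.** A trigonometric polynomial $Q$ of degree $N$ satisfies $\|Q'\|_\infty\le N\|Q\|_\infty$.
- **Branching random walk** (Biggins, 1976). On the $A$-ary tree of depth $n$ with independent $\mathcal N(0,w^2)$ steps, the expected maximum is $(1+o(1))\,nw\sqrt{2\log A}$.
- **Key renewal theorem** (Feller, 1971). If a random walk $R_n$ starts at $0$ and has positive non-lattice steps of mean $H$, then $\mathbb E\sum_{n\ge0}e^{R_n-t}\mathbf 1\{R_n<t\}\to1/H$ as $t\to\infty$.
- **De Bruijn and Erdős (1949).** For any sequence on a circle of length one, the largest gap $M_t$ between its first $t$ points satisfies $\limsup tM_t\ge1/\log2$.

## 3 Related Work

### 3.1 Active Reconstruction

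The model and the uncertainty rule are due to Yang (2023). That rule, UncertaintyPolar, had the lowest average individual regret among the candidates in his experiments, but his analysis gives no guarantee for it. Zhu, Sellán and Terenin (2026) develop Bayesian NBV selection for point clouds. Pan et al. (2026) measure the difficulty of an object by the least number of views that cover it, which they compute on meshes. We determine the asymptotics of a quantity of this kind.

In computational geometry, Fekete and Schmidt (2010) obtain worst-case competitive ratios for exploring polygons with discrete scans. Daescu et al. (2019) guard a known terrain from a horizontal line, using the fact that each terrain point is seen from an interval. We use the circular form of that fact.

### 3.2 Visibility and Extremes of Random Surfaces

Parviainen and Muinonen (2007) study the average shadowing of self-affine surfaces, and Vernotte (2025) studies percolation of the shadow of a smooth Gaussian field. The set seen by one camera is a record set. Benigni et al. (2018) found the dimension of the record set of fractional Brownian motion. The Lipschitz minorants of Abramson and Evans (2014) describe points lit from both sides, whereas we need intervals hidden from both sides. We know of no earlier asymptotics for the number of viewpoints needed on a rough random surface.

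Several ideas in our proofs are borrowed. The counting of rare steep increments follows the theory of fast points (Orey and Taylor, 1974). There, restricting the admissible locations also produces a square root of a dimension (Khoshnevisan, Peres and Xiao, 2000). Our estimates for $\nu<1$ are of the type used for the functional Lévy modulus (Mueller, 1981). Comparison with a branching random walk is standard for logarithmically correlated fields (Bramson and Zeitouni, 2012). The splitting scheme is Kakutani's (1976), and renewal theory is an established tool for such schemes (Brennan and Durrett, 1987).

## 4 Problem Formulation

### 4.1 Object and Camera

Fix $0<d_{min}<d_{max}<D$. The surface function $f$ is a periodic Matérn process with mean $(d_{min}+d_{max})/2$, conditioned on $d_{min}<f<d_{max}$. The object is $\{re^{i\varphi}:0\le r\le f(\varphi)\}$.

A camera at $\theta\in\mathbb T$ stands at $De^{i\theta}$ and faces the origin. Its field of view is a closed sector with positive angle and with depth larger than $D-d_{min}$. The observed set $o(\theta)$ consists of those $\varphi$ for which $f(\varphi)e^{i\varphi}$ lies in the sector and is joined to the camera by a segment avoiding the interior of the object. This set is closed and contains $\theta$. The view returns $f$ on $o(\theta)$.

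### 4.2 Objective

For finite $\Theta\subset\mathbb T$, let $o(\Theta)=\bigcup_{\theta\in\Theta}o(\theta)$. The arcs between consecutive cameras are called *gaps*. We say that $\Theta$ *resolves* $f$ at resolution $\varepsilon$ if every closed arc of length $\varepsilon$ meets $o(\Theta)$. Our benchmark is
$$N^\star(\varepsilon)=\min\{|\Theta|:\Theta\text{ resolves }f\text{ at resolution }\varepsilon\},$$
where $\Theta$ is chosen with full knowledge of $f$.

Resolution controls the uncertainty of Gaussian process regression. Let $\sigma(\varphi\mid O)$ be the posterior standard deviation computed from $k$ and noise-free data on a set $O$. With $d=\operatorname{dist}(\varphi,O)>0$,
$$cd^\nu\le\sigma(\varphi\mid O)\le\begin{cases}Cd^\nu,&\nu<1,\\ Cd\sqrt{\log(2\pi/d)},&\nu=1.\end{cases}\tag{4.1}$$
The upper bound comes from predicting with the nearest observation. For the lower bound, recall that $\sigma(\varphi\mid O)$ is the largest value at $\varphi$ of a function of unit RKHS norm that vanishes on $O$. A smooth bump of height one and width $d$ has norm $O(d^{-\nu})$.

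**Remark 4.1.** For $\nu>1$, the function $f$ is continuously differentiable. Each camera then sees a neighbourhood of its own angle, of uniform size, so finitely many views see everything. From now on $0<\nu\le1$.

### 4.3 List of Simplifications

We depart from Yang's setting in two ways.

- **(S1)** Occlusion is tested on the true surface rather than on pixels. The resolution $\varepsilon$ takes over the role of the pixel grid.
- **(S2)** Depth measurements are exact. This does not affect $N^\star$ or our lower bounds on the number of views, which concern visibility only.

All limits are for $\varepsilon\to0$, and "w.h.p." means with probability tending to one. The conditioning event in Section 4.1 has positive probability. Statements that hold w.h.p. or almost surely for the Gaussian law therefore remain true after conditioning, and we prove all Gaussian estimates under the unconditioned law.

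## 5 Algorithm Design

### 5.1 Choice of Spacing

Let $\nu<1$. Let $B$ be two-sided fractional Brownian motion with $\mathbb EB(t)^2=|t|^{2\nu}$, and let $\mathcal H$ be its RKHS. Let $\mathcal P$ be the set of continuous functions $g$ for which there are $p\le0$, $q\ge1$ and $u\in[0,1]$ with
$$u\,(g(p)-g(t))\ge t-p,\qquad(1-u)(g(q)-g(t))\ge q-t\qquad\text{for all }t\in[0,1].\tag{5.1}$$
Define
$$\rho_\nu=\inf\{\|g\|_{\mathcal H}:g\in\mathcal P\cap\mathcal H\}.$$
This is the least cost of hiding a unit interval from two sides.

**Lemma 5.1.** *We have $1\le\rho_\nu<\infty$ and $\rho_{1/2}=4\sqrt2$.*

*Proof.* Appendix A.1.

With $L=\log(1/\varepsilon)$, put
$$s=s_\varepsilon=\begin{cases}\dfrac{\rho_\nu\,\varepsilon^{1-\nu}}{\kappa\sqrt{2L}},&\nu<1,\\[2ex] \dfrac{(1+\sqrt2)^2}{\sqrt2\,\kappa L},&\nu=1,\end{cases}\qquad\qquad W(\varphi)=\frac{D}{f(\varphi)\,(D-f(\varphi))}.$$
The weight $W$ lies between two positive deterministic constants. We measure arcs by
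$$\mu(J)=\mu_\varepsilon(J)=\frac1s\int_JW,\qquad\text{and write}\quad\Lambda_\varepsilon=\mu(\mathbb T).$$

### 5.2 Three-round Algorithm

The algorithm $\mathcal A_\tau$ has a parameter $\tau>0$.

1. **Survey.** Take $\lceil s^{-1/2}\rceil$ equally spaced views. Interpolate $W$ linearly between their angles, and let $\hat\mu$ be the resulting estimate of $\mu$.
2. **Scan.** Cut $\mathbb T$ into $\lceil\hat\mu(\mathbb T)/\tau\rceil$ arcs of equal $\hat\mu$-length. Take a view at each cut.
3. **Repair.** If one of these arcs still contains an unseen closed arc of length $\varepsilon$, cut it into $\lfloor\tau\rfloor+1$ parts of equal $\hat\mu$-length. Take a view at each new cut.

### 5.3 Greedy Algorithm

Yang's UncertaintyPolar rule maximizes the width of the confidence band, so it chooses
$$\theta_{t+1}\in\operatorname*{argmax}_\varphi\ \sigma(\varphi\mid o(\theta_{1:t})).$$
It does not use $\varepsilon$. For any infinite sequence of views, let $T(\varepsilon)$ be the first $t$ for which $\theta_{1:t}$ resolves $f$ at resolution $\varepsilon$.

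## 6 Theoretical Analysis

### 6.1 Tools for the Analysis

We first describe a hidden interval without referring to cameras.

**Definition 6.1 (Pit).** Let $y,z>0$. A point $x$ is a *$(y,z)$-pit* at resolution $\varepsilon$ if there are $p\in[x-1,x]$ and $q\in[x+\varepsilon,x+1]$ such that, for all $\varphi\in[x,x+\varepsilon]$,
$$f(p)-f(\varphi)\ge\frac{\varphi-p}{ys},\qquad f(q)-f(\varphi)\ge\frac{q-\varphi}{zs}.\tag{6.1}$$
Its *aperture* is $y+z$. The pit is *local* if we can take $p<x$, $q>x+\varepsilon$ and $q-p\le s/L$.

A pit remains a pit when $y$ or $z$ is increased. The next lemma shows that $y$ and $z$ measure how close a camera must come, from either side, to look into it.

**Lemma 6.1 (Visibility).** *Fix $f$ and $K,\eta>0$. The following hold for all small $\varepsilon$, uniformly in $a<x<x+\varepsilon<b$.*

*(a) If $\mu[a,x]\le K$ and $[x,x+\varepsilon]$ misses $o(a)$, then the first condition in (6.1) holds with $y=\mu[a,x]+\eta$. If $\mu[x,b]\le K$ and $[x,x+\varepsilon]$ misses $o(b)$, then the second holds with $z=\mu[x,b]+\eta$.*

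*(b) Let $y,z$ be fixed. If $x$ is a local $(y,z)$-pit, $\mu[a,x]\ge y+\eta$ and $\mu[x,b]\ge z+\eta$, then no camera outside $(a,b)$ sees any point of $[x,x+\varepsilon]$.*

*Proof.* Appendix A.2.

The occurrence of pits has two thresholds. They first appear somewhere on the object at aperture $1$, and they appear in a typical gap at aperture $\nu^{-1/2}$.

**Lemma 6.2 (Two Thresholds).** *Fix $\tau>0$. All arcs below are deterministic and may depend on $\varepsilon$.*

*(a) If $\tau<1$, then w.h.p. there is no pit of aperture at most $\tau$.*

*(b) If $\tau<\nu^{-1/2}$, then an arc of length $s$ contains a pit of aperture at most $\tau$ with probability $o(1)$.*

*(c) If $\tau>\nu^{-1/2}$, there are $y,z$ with $y+z=\tau$ such that, for each $c>0$, an arc of length $cs$ contains a local $(y,z)$-pit w.h.p.*

*(d) If $\tau>1$, there are $y,z$ with $y+z=\tau$ such that, for each $c>0$, a union of at least $c/s$ disjoint arcs of length $cs$ contains a local $(y,z)$-pit w.h.p.*

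*Proof.* Appendix A.3.

At $\nu=1$ the thresholds coincide and the extremal pits are asymmetric. Put $\alpha=\sqrt2-1$ and
$$\Gamma(y,z)=\alpha^2\min\Big\{\frac2y+\frac1z,\ \frac1y+\frac2z\Big\}.$$
By the Cauchy–Schwarz inequality,
$$\Gamma(y,z)\ge\frac1{y+z},\quad\text{with equality exactly when }\frac y{y+z}\in\{\alpha,1-\alpha\}.\tag{6.2}$$

**Lemma 6.3 (Critical Pits).** *Let $\nu=1$ and $\gamma>0$. Almost surely, for all small $\varepsilon$:*

*(a) every $(y,z)$-pit satisfies $\Gamma(y,z)\le1+\gamma$;*

*(b) every arc of length $\gamma s$ contains a local $(1-\alpha+\gamma,\ \alpha+\gamma)$-pit.*

*Proof.* Appendix A.4.

### 6.2 Three-round Algorithm

**Theorem 6.1 (Optimal Number of Views).** *For $0<\nu\le1$,*
$$N^\star(\varepsilon)/\Lambda_\varepsilon\to\sqrt\nu$$
*in probability, and almost surely if $\nu=1$. For each $\tau<\nu^{-1/2}$, w.h.p. $\mathcal A_\tau$ resolves $f$ with $(1/\tau+o(1))\Lambda_\varepsilon$ views.*

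*Proof.* Appendix A.5.

If $\tau$ increases to $\nu^{-1/2}$ slowly enough as $\varepsilon\to0$, the algorithm uses $(1+o(1))N^\star(\varepsilon)$ views w.h.p. To first order, knowing the object in advance is therefore of no help.

By (4.1), the least maximal posterior standard deviation achievable with $T$ views has order $(\sqrt{\log T}/T)^{\nu/(1-\nu)}$ in probability for $\nu<1$. It is exponentially small in $T$ for $\nu=1$. With $T$ single-point measurements it is at least $cT^{-\nu}$.

### 6.3 Passive Plans

**Theorem 6.2 (Cost of Passivity).**

*(a) Let $\Theta_\varepsilon$ be deterministic, let $\gamma>0$, and let $U$ be a fixed arc or all of $\mathbb T$. Then*
$$\Pr\big[\Theta_\varepsilon\text{ resolves }f\text{ and }|\Theta_\varepsilon\cap U|\le(1-\gamma)\mu(U)\big]\to0.$$

*(b) Suppose $n_\varepsilon s_\varepsilon\to2\pi w$. Up to an event of probability $o(1)$, a set of $n_\varepsilon$ equally spaced views resolves $f$ if $\max W<w$ and fails if $\max W>w$.*

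*Proof.* Appendix A.6.

A successful passive plan thus needs at least $(\nu^{-1/2}-o(1))N^\star$ views. This factor is attained once $W$ is known, because $\mathcal A_\tau$ makes no repairs when $\tau<1$. Equal spacing loses a further factor, the ratio of the maximum of $W$ to its average.

### 6.4 Greedy-UncertaintyPolar

**Theorem 6.3 (Competitive Ratio).**

*(a) For $0<\nu\le1$ there is a constant $C$, depending only on the model parameters, such that the greedy rule satisfies $T(\varepsilon)\le CN^\star(\varepsilon)$ w.h.p.*

*(b) For $\nu=1$, almost surely the greedy rule satisfies*
$$\frac{T(\varepsilon)}{N^\star(\varepsilon)}\to\frac1H=1.474\ldots,\qquad H=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).$$

*(c) For $\nu=1$, almost surely every infinite sequence of views, even one chosen with knowledge of $f$, satisfies*
$$\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{N^\star(\varepsilon)}\ge\frac1{\log2}=1.442\ldots$$

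*Proof.* Appendix A.7.

At the critical smoothness, the greedy rule is therefore within $2.2\%$ of the best guarantee available to any rule that does not know the target resolution.

## 7 Conclusion

**Contributions.** We found the number of views that a rough Matérn object requires. Three rounds of measurements are asymptotically as good as full knowledge of the object. Once the perspective weight is known, adaptivity reduces the number of views by exactly the factor $\sqrt\nu$. We also proved a competitive guarantee for the uncertainty rule, with the exact ratio at $\nu=1$.

**Future Work.** We evaluated $\rho_\nu$ only at $\nu=1/2$, and the exact ratio of the greedy rule remains open for $\nu<1$. Our results are asymptotic and come without rates of convergence. Noisy depth measurements and three-dimensional objects are not covered.

## A Proofs

### A.1 Lemma 5.1

The space $\mathcal H$ contains every smooth compactly supported function that vanishes at $0$, so $\rho_\nu<\infty$. For $g\in\mathcal P\cap\mathcal H$ we have $1-p\le g(p)-g(1)\le\|g\|(1-p)^\nu$, so $\|g\|\ge1$.

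Let $\nu=1/2$, so that $\|g\|^2=\int g'^2$. Condition (5.1) forces $0<u<1$. Put $a=1/u$, $b=1/(1-u)$ and $\Delta=g(1)-g(0)$.

Taking $t=1$ gives $g(p)-g(0)\ge a|p|+a+\Delta$. If $a+\Delta>0$, then $p<0$ and
$$\int_p^0g'^2\ge\frac{(a|p|+a+\Delta)^2}{|p|}\ge4a(a+\Delta).$$
The outer inequality is trivial if $a+\Delta\le0$. In the same way, $\int_1^qg'^2\ge4b(b-\Delta)$. Hence
$$\|g\|^2\ge4a(a+\Delta)+\Delta^2+4b(b-\Delta)=(\Delta+2a-2b)^2+8ab\ge32.$$
Equality holds for $u=1/2$, $p=-1$, $q=2$ and the function that vanishes on $[0,1]$, rises linearly to $4$ at $-1$ and at $2$, and is constant beyond. ∎

### A.2 Lemma 6.1 (Visibility)

**Proof Step 1 (Records).** Surface points at a small enough angular distance from a camera lie in its field of view, so only occlusion matters for them. For $\varphi$ slightly larger than $a$, the logarithm of the tangent of the viewing angle from $a$ is
$$\chi(\varphi)=\log\frac{f(\varphi)\sin(\varphi-a)}{D-f(\varphi)\cos(\varphi-a)}.$$
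The function $\log\frac{r\sin u}{D-r\cos u}$ has $r$-derivative $\frac{D}{r(D-r\cos u)}>0$ and $u$-derivative $(1+O(u^2))/u$. By the first formula, $\varphi$ is occluded from $a$ exactly when $\chi(p)>\chi(\varphi)$ for some $p\in(a,\varphi)$.

If $a<p<\varphi$ lie within $O(s)$ of $x$, the two formulas and the uniform continuity of $f$ give
$$\chi(p)-\chi(\varphi)=(1+o(1))W(x)\big(f(p)-f(\varphi)\big)-(1+o(1))\log\frac{\varphi-a}{p-a},\tag{A.1}$$
with uniform error terms.

**Proof Step 2 (Part a).** Let $p$ maximize $\chi$ on $(a,x+\varepsilon]$. Then $p$ is seen from $a$, so $p<x$. For $\varphi\in[x,x+\varepsilon]$, (A.1) gives
$$W(x)\big(f(p)-f(\varphi)\big)\ge(1-o(1))\frac{\varphi-p}{x+\varepsilon-a}.$$
Since $\varepsilon=o(s)$, we have $W(x)(x+\varepsilon-a)=s(\mu[a,x]+o(1))$. This proves the claim for $a$, and the claim for $b$ is symmetric.

**Proof Step 3 (Part b).** Move $a$ and $b$ inwards until both hypotheses on $\mu$ are equalities. By locality, $W(x)(p-a)=(y+\eta+o(1))s$. Using (A.1), (6.1) and $\log\frac{\varphi-a}{p-a}\le\frac{\varphi-p}{p-a}$, we get
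$$\chi(p)-\chi(\varphi)\ge\frac{W(x)(\varphi-p)}s\Big(\frac1y-\frac1{y+\eta}-o(1)\Big)>0.$$
So each $\varphi\in[x,x+\varepsilon]$ is occluded from $a$, and likewise from $b$.

Suppose that a camera $\theta\notin(a,b)$ sees $\varphi$. Its line of sight avoids the origin, and the shorter arc from $\theta$ to $\varphi$ contains $a$ or $b$, say $a$. The segment from camera $a$ to the surface point lies radially outside the segment from camera $\theta$. Since the object is star-shaped, it also avoids the interior. This is a contradiction. ∎

### A.3 Lemma 6.2 (Two Thresholds)

For $\nu=1$, all four parts follow from (6.2) and Lemma 6.3, whose proof is independent of this one. Let $\nu<1$, write $\rho=\rho_\nu$, and set
$$Z_x(t)=\frac{f(x+\varepsilon t)-f(x)}{\kappa\varepsilon^\nu},\qquad Y_x=\frac{\tau\rho}{\sqrt{2L}}\,Z_x.$$
The covariance of $Z_x$ converges locally uniformly to that of $B$, and its increment variances are at most $C|t-t'|^{2\nu}$. By Dudley's bound, $\mathbb E\sup|Z_x|$ over any fixed compact interval stays bounded.

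By the choice of $s$, condition (6.1) with $(y,z)=(u\tau,(1-u)\tau)$ is exactly (5.1) for $Y_x$.

**Proof Step 1 (Localization).** At a pit of aperture $\tau$, the slope between $p$ and $x+\varepsilon$ has size at least $1/(\tau s)$. So does the slope between $x$ and $q$. By (2.1), w.h.p. all slopes over distances at least $R\varepsilon$ have size at most $CR^{\nu-1}/s$. For a large constant $R$, w.h.p. every such pit therefore has $p$ and $q$ within $R\varepsilon$ of $x$.

**Proof Step 2 (Parts a and b).** Let $\mathcal P_R\subset C[-R-1,R+1]$ consist of those $g$ for which some shift $g(t_0+\cdot)$, $t_0\in[0,1]$, satisfies (5.1) with $|p|,|q|\le R$. All parameters range over compact sets, so $\mathcal P_R$ is closed. If $[x,x+\varepsilon]$ contains a pit localized as in Step 1, then $Y_x\in\mathcal P_R$. We claim that
$$\Pr[Y_x\in\mathcal P_R]\le\varepsilon^{\beta-o(1)}\qquad\text{for every }0<\beta<\tau^{-2}.\tag{A.2}$$

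Restrict the closed ball of radius $\tau\rho\sqrt\beta<\rho$ in $\mathcal H$ to $[-R-1,R+1]$. The result is compact in the uniform norm. It is disjoint from $\mathcal P_R$, because the map $g\mapsto g(t_0+\cdot)-g(t_0)$ preserves the norm. Let $3\eta>0$ be the distance between the two sets.

Take a fixed grid of mesh $\delta$ in this interval, not containing $0$. Let $\Sigma$ be the nonsingular covariance matrix of $B$ on the grid, and let $\mathbf z$ be the vector of values of $Z_x$ there. The covariance of $\mathbf z$ tends to $\Sigma$, so a chi-square tail bound gives
$$\Pr[\mathbf z^\top\Sigma^{-1}\mathbf z>2\beta L]\le\varepsilon^{\beta-o(1)}.$$

Outside this event, the minimum-norm interpolant of $Y_x$ on the grid lies in the ball. It varies by at most $\rho\delta^\nu$ over distances up to $\delta$, and this is less than $\eta$ for small $\delta$. So $Y_x\in\mathcal P_R$ forces $Y_x$ to vary by at least $2\eta$ over some such distance. By Borell–TIS, this has probability at most $\exp(-c\eta^2L/\delta^{2\nu})$, which is below $\varepsilon^\beta$ for small $\delta$. This proves (A.2).

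The circle is covered by $O(\varepsilon^{-1})$ intervals of length $\varepsilon$, and an arc of length $s$ by $O(\varepsilon^{-\nu})$ of them. A union bound gives (a) when $\tau^{-2}>1$, and (b) when $\tau^{-2}>\nu$.

**Proof Step 3 (A stable profile).** We show that (5.1) can be satisfied with strict inequalities, with $p<0$ and $q>1$, by a function
$$g(t)=\operatorname{Cov}\Big(B(t),\sum_jc_jB(t_j)\Big)\qquad\text{(finite sum)}\tag{A.3}$$
whose norm is arbitrarily close to $\rho$.

Start from a nearly optimal $g_0\in\mathcal P\cap\mathcal H$ and pass to
$$t\mapsto\frac{1+\delta}{1-2\delta}\Big(g_0\big(\delta+(1-2\delta)t\big)-g_0(\delta)\Big).$$
This function satisfies the strict conditions at the points $(p-\delta)/(1-2\delta)$ and $(q-\delta)/(1-2\delta)$. By self-similarity, its norm is $(1+\delta)(1-2\delta)^{\nu-1}\|g_0\|$. The strict conditions survive small uniform perturbations on compact sets. Functions of the form (A.3) are dense in $\mathcal H$, and norm convergence implies locally uniform convergence. This gives the required $g$.

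**Proof Step 4 (Parts c and d).** Put $\beta=\nu$ for (c) and $\beta=1$ for (d). In both cases $\beta>\tau^{-2}$, and the given set has measure at least $\varepsilon^{1-\beta+o(1)}$.

Choose $g$ as in Step 3 with $\beta_0:=\|g\|^2/(\tau\rho)^2<\beta$, and let $u$ be its parameter in (5.1). Fix $0<\delta<\beta-\beta_0$. The given set contains $n\ge\varepsilon^{-\beta+\delta+o(1)}$ points $x_i$ at mutual distances at least $\varepsilon^{1-\delta}$.

Let $\xi_i$ be $\sum_jc_jZ_{x_i}(t_j)$, normalized to unit variance. The bound on $k''$ in Section 2.1 gives
$$|\operatorname{Cov}(\xi_i,\xi_{i'})|\le C\varepsilon^{\delta(2-2\nu)}\qquad(i\ne i').$$
Set $\lambda=\sqrt{2\beta_0L}$ and $E_i=\{\lambda\le\xi_i\le\lambda+1\}$. Then $\Pr[E_i]=\varepsilon^{\beta_0+o(1)}$, so $n\Pr[E_1]\to\infty$.

The correlations are $o(1/L)$. On $[\lambda,\lambda+1]^2$, the joint density of $(\xi_i,\xi_{i'})$ is therefore $1+o(1)$ times the product density, uniformly in $i\ne i'$. By Chebyshev's inequality, w.h.p. at least $n\Pr[E_1]/2$ of the events $E_i$ occur.

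Now write $Z_{x_i}=\xi_ig_\varepsilon+\zeta_i$, where $g_\varepsilon(t)=\operatorname{Cov}(Z_{x_i}(t),\xi_i)$. On $[p,q]$, the function $g_\varepsilon$ converges uniformly to $g/\|g\|$. The residual $\zeta_i$ is independent of $\xi_i$, and its expected supremum norm on $[p,q]$ is bounded. The expected number of indices for which $E_i$ occurs and $\|\zeta_i\|_\infty>L^{1/4}$ is thus $o(n\Pr[E_1])$.

By Markov's inequality, w.h.p. some index satisfies both $E_i$ and $\|\zeta_i\|_\infty\le L^{1/4}$. For this index, $Y_{x_i}=g+o(1)$ uniformly on $[p,q]$. Hence $x_i$ is a $(u\tau,(1-u)\tau)$-pit. It is local because $\varepsilon=o(s/L)$. ∎

### A.4 Lemma 6.3 (Critical Pits)

At a pit, the slope of $f$ is very negative at one scale and very positive at another. The slope at the coarser scale must first be built up and then cancelled, which explains the factor $2$ in $\Gamma$.

Let $S_n$ be the derivative of the Fourier partial sum of $f$ up to frequency $n$, so that $S_0=0$. Disjoint frequency bands are independent and stationary. For $n\ge1$ we have $\operatorname{Var}S_n(\varphi)=\kappa^2\log n+O(1)$.

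Put $v=\sqrt2\kappa$, so that $1/s=\alpha^2vL$. Call an event *likely* if it fails with probability $O(\varepsilon^c)$ for some $c>0$. An intersection of $L^{O(1)}$ uniformly likely events is likely. Fix a small $\delta>0$.

**Proof Step 1 (Slopes).** It is likely that
$$\Big|\frac{f(\varphi+r)-f(\varphi)}r-S_n(\varphi)\Big|\le C\sqrt L\tag{A.4}$$
for all $\varphi$, all powers of two $n\le4/\varepsilon$, and all $r$ with $1\le n|r|\le2$.

Indeed, the expression inside the absolute value has variance at most
$$C\sum_{j\le n}\lambda_jj^4r^2+\frac C{r^2}\sum_{j>n}\lambda_j\le C'.$$
For each $n$ and each sign of $r$, its canonical metric is at most $C\varepsilon^{-2}(|\varphi-\varphi'|+|r-r'|)^{1/2}$. Dudley's bound gives an expected supremum of $O(\sqrt L)$, and Borell–TIS gives (A.4).

**Proof Step 2 (Part a).** Let $Q$ be a centred stationary Gaussian trigonometric polynomial of degree at most $N$, where $\log N\asymp L$. Suppose that its variance is at most $\kappa^2\log N+O(1)$. Then it is likely that
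$$\|Q\|_\infty\le(1+\delta)v\log N.\tag{A.5}$$
This follows from a union bound over a grid of spacing $1/(NL)$ and Bernstein's inequality.

For $n\le n'$, the polynomial $S_{n'}-2S_n=(S_{n'}-S_n)-S_n$ has the same variance as $S_{n'}$. We apply (A.5) to it with $N=4/\varepsilon$, for all powers of two $n\le n'\le4/\varepsilon$.

Let $x$ be a $(y,z)$-pit and put $\varphi=x+\varepsilon/2$. By (6.1) and (A.4), there are powers of two $n,n'\le4/\varepsilon$ with
$$S_n(\varphi)\le-\frac1{ys}+C\sqrt L,\qquad S_{n'}(\varphi)\ge\frac1{zs}-C\sqrt L.$$
If $n\le n'$, then $(S_{n'}-2S_n)(\varphi)\ge(2/y+1/z)/s-3C\sqrt L$. Otherwise, $(2S_{n'}-S_n)(\varphi)\ge(1/y+2/z)/s-3C\sqrt L$. In both cases (A.5) gives $\Gamma(y,z)\le1+\delta+o(1)$. So (a) is likely.

**Proof Step 3 (Maximum of a band).** Let $0\le M<N\le4/\varepsilon$. Let $\ell\le1/\max(M,1)$ satisfy $\log(N\ell)\asymp L$. We show that, on a given arc of length $\ell$, it is likely that
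$$\max(S_N-S_M)\ge(1-\delta)v\log(N\ell).\tag{A.6}$$

For $1/N\le r\le\ell$, the increment of $S_N-S_M$ over distance $r$ has variance at least
$$2\sum_{1/r<j\le N}j^2\lambda_j(1-\cos jr)\ge2\kappa^2\big(\log(Nr)-C_0\big).$$
Here we used that $\sum_{1/r<j\le N}\cos(jr)/j$ is bounded, by summation by parts.

Fix an integer $A\ge2$. Let $n$ be the largest integer with $(n+1)\log(2A)\le\log(N\ell)-C_0$. Consider the points
$$\ell\sum_{i=1}^n2d_i(2A)^{-i}\in[0,\ell],\qquad d_i\in\{0,\dots,A-1\}.$$
If two of them first differ at digit $i$, their distance is at least $\ell(2A)^{-i}$. The corresponding increment variance is then at least $2(n+1-i)\kappa^2\log(2A)$. This is the increment variance of an $A$-ary branching random walk of depth $n$ with step variance $\kappa^2\log(2A)$. By Sudakov–Fernique,
$$\mathbb E\max(S_N-S_M)\ge(1-o(1))\sqrt{\frac{\log A}{\log 2A}}\;v\log(N\ell).$$
Choose $A$ large. Since the variance is $O(L)$, Borell–TIS gives (A.6).

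**Proof Step 4 (Part b).** Put $\beta=1-1/\sqrt2$. Direct calculation gives
$$\beta vL=\frac1{(1-\alpha)s},\qquad(1-2\beta)vL=\frac1{\alpha s}.$$
Choose powers of two $N\asymp\varepsilon^{-(1-\delta)}$ and $M\asymp N^\beta$. Partition $\mathbb T$ into $O(L)$ equal arcs of length at most $\gamma s/3$, and let $I$ be one of them. All of the following assertions are likely.

Let $x_0$ minimize $S_M$ on the left half of $I$. By (A.5) and by (A.6) applied to $-S_M$, we have $S_M(x_0)=-(\beta+O(\delta))vL$. By Bernstein's inequality, $S_M$ varies by $O(1)$ on $I'=[x_0,x_0+1/(ML)]\subset I$.

The band $S_N-S_M$ is independent of $x_0$, so (A.6) applies on $I'$. It gives a point $x\in I'$ at which this band is at least $(1-\beta-O(\delta))vL$. Therefore
$$S_M(x)\le-\frac{1-O(\delta)}{(1-\alpha)s},\qquad S_N(x)\ge\frac{1-O(\delta)}{\alpha s}.$$

Put $p=x-1/M$ and $q=x+1/N$. By (A.4), the slopes of $f$ over $[p,x]$ and $[x,q]$ satisfy the same two bounds. By (2.1), $f$ varies by $O(\varepsilon L)=o(1/N)$ on $[x,x+\varepsilon]$, almost surely for small $\varepsilon$. (Compare each value with $f(x-\varepsilon)$.) For small $\delta$, the point $x$ is thus a $(1-\alpha+\gamma/2,\ \alpha+\gamma/2)$-pit. It is local, since $q-p\le2/M=o(s/L)$.

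**Proof Step 5 (Almost sure statement).** The Borel–Cantelli lemma gives the conclusions of Steps 2 and 4 along $\varepsilon_j=e^{-j}$. A pit at one resolution is also a pit at every finer resolution, with the same products $ys$ and $zs$. Since $s_{\varepsilon_j}/s_{\varepsilon_{j+1}}\to1$, both parts extend to all small $\varepsilon$. ∎

### A.5 Theorem 6.1 (Optimal Number of Views)

**Proof Step 1 (Upper bound).** Fix $\tau<\tau'<\nu^{-1/2}$. The survey uses $o(\Lambda_\varepsilon)$ views, and $\hat\mu/\mu\to1$ uniformly over arcs. The scan uses $(1/\tau+o(1))\Lambda_\varepsilon$ views, and its arcs have $\mu$-length $\tau+o(1)$.

By Lemma 6.1(a), each arc that needs repair contains a pit of aperture at most $\tau'$. Cover $\mathbb T$ by $O(1/s)$ deterministic cells of length $s$. By Lemma 6.2(b) and Markov's inequality, w.h.p. only $o(1/s)$ cells contain such a pit. Each cell meets $O(1)$ arcs of the scan, so the repairs cost $o(\Lambda_\varepsilon)$ views.

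The repaired parts have $\mu$-length $\tau/(\lfloor\tau\rfloor+1)+o(1)$, and the limit is less than $1$. By Lemmas 6.1(a) and 6.2(a), w.h.p. none of them contains an unseen closed arc of length $\varepsilon$. So $\mathcal A_\tau$ resolves $f$. Letting $\tau\uparrow\nu^{-1/2}$ gives the upper bound on $N^\star$.

**Proof Step 2 (Lower bound).** Fix $\tau>\nu^{-1/2}$ and $\eta>0$, and take $y,z$ from Lemma 6.2(c). For an arc of $\mu$-length $\tau+3\eta$, define its *core* by removing $\mu$-length $y+\eta$ on the left and $z+\eta$ on the right.

Partition $\mathbb T$ into equal deterministic cells of length about $cs$. Choose $c$ so small that every core contains a cell. By Lemma 6.2(c) and Markov's inequality, w.h.p. only $o(1/s)$ cells contain no local $(y,z)$-pit.

On this event, let $\Theta$ be any set that resolves $f$. Its gaps contain at least $\Lambda_\varepsilon/(\tau+3\eta)-|\Theta|$ non-overlapping arcs of $\mu$-length $\tau+3\eta$. By Lemma 6.1(b), none of their cores contains a local $(y,z)$-pit. Hence
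$$\Lambda_\varepsilon/(\tau+3\eta)-|\Theta|\le o(1/s).$$
Now let $\tau\downarrow\nu^{-1/2}$ and $\eta\downarrow0$.

**Proof Step 3 ($\nu=1$).** Lemmas 6.3(b) and 6.1(b) show that, almost surely,
$$\text{every set that resolves }f\text{ has all its gaps of }\mu_\varepsilon\text{-length at most }1+o(1).\tag{A.7}$$
Conversely, fix $\gamma>0$. By Lemmas 6.3(a) and 6.1(a) and by (6.2), any set whose gaps have $\mu_\varepsilon$-length at most $1-\gamma$ resolves $f$ for small $\varepsilon$. So $N^\star\sim\Lambda_\varepsilon$ almost surely. ∎

### A.6 Theorem 6.2 (Cost of Passivity)

**Proof Step 1 (Part a).** Choose $\tau>1$ and $\eta>0$ with $(1-\gamma)(1+\eta)(\tau+3\eta)<1$, and take $y,z$ from Lemma 6.2(d).

As $V$ ranges over a countable dense set of positive continuous functions, the events $\{V\le W\le(1+\eta)V\}$ cover the probability space. It therefore suffices to work on one of them. Write $\mu_V(J)=s^{-1}\int_JV$, so that $\mu_V\le\mu$ on this event. The event in the theorem then requires
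$$|\Theta_\varepsilon\cap U|\le(1-\gamma)(1+\eta)\mu_V(U),$$
which is a deterministic condition.

When it holds, $U$ contains at least
$$\frac{\mu_V(U)}{\tau+3\eta}-|\Theta_\varepsilon\cap U|-1\ge\frac cs$$
non-overlapping arcs of $\mu_V$-length $\tau+3\eta$ with no camera in their interior. Their cores with respect to $\mu_V$ are deterministic and have length at least $cs$, for a suitable $c>0$. By Lemma 6.2(d), w.h.p. one of the cores contains a local $(y,z)$-pit. By Lemma 6.1(b), $\Theta_\varepsilon$ then fails to resolve $f$.

**Proof Step 2 (Part b).** If $\max W\le(1-\gamma)w$, all gaps have $\mu$-length at most $1-\gamma+o(1)$. Lemmas 6.1(a) and 6.2(a) then give success w.h.p.

If $\max W>w$, there are an arc $U$ with rational endpoints and a rational $\gamma>0$ such that $|\Theta_\varepsilon\cap U|\le(1-\gamma)\mu(U)$ for all small $\varepsilon$. Part (a) then gives failure w.h.p.

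Each of the two cases is a countable union of events just treated, which proves (b). ∎

### A.7 Theorem 6.3 (Competitive Ratio)

Let $h_t$ be the supremum of the lengths of the unseen arcs after $t$ views. Then $\theta_{1:t}$ resolves $f$ exactly when $h_t\le\varepsilon$. Let $d_t=\operatorname{dist}(\theta_{t+1},o(\theta_{1:t}))$, so that $d_t\le h_t/2$.

**Proof Step 1 (Part a for $\nu<1$).** By (4.1), the greedy choice satisfies $d_t\ge2ch_t$ for a constant $c>0$. Put $\delta=c\varepsilon$. As long as $h_t>\varepsilon$, the arc $[\theta_{t+1},\theta_{t+1}+\delta]$ is unseen.

Suppose that an earlier camera lies at $\mu_\delta$-distance $r\le1$ from $\theta_{t+1}$. Lemma 6.1(a), at resolution $\delta$, gives a slope of size at least $1/((r+\eta)s_\delta)$ over a distance at least $\delta$. By (2.1), this slope is at most $C/s_\delta$, where we may take $C\ge1$. With $\eta=1/(2C)$, we get $r\ge1/(2C)$.

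The first $T(\varepsilon)$ cameras are therefore separated by $\mu_\delta$-distance at least $1/(2C)$. Hence $T(\varepsilon)\le2C\Lambda_\delta=O(\Lambda_\varepsilon)$, and Theorem 6.1 gives (a). For $\nu=1$, part (a) follows from (b).

**Proof Step 2 (The greedy rule splits a heaviest gap).** From now on let $\nu=1$. We work on the almost sure event where Lemma 6.3 holds for all rational $\gamma>0$. Call $\int_JW$ the *weight* of a gap $J$, and let $m_t$ be the largest weight after $t$ views.

By (A.7), $h_t>0$ for every $t$. Since $\theta_{t+1}$ is at distance at least $d_t$ from all earlier cameras, compactness gives $d_t\to0$. By (4.1),
$$ch_t\le Cd_t\sqrt{\log(2\pi/d_t)}.$$
So $h_t\to0$ and $\log d_t\sim\log h_t$. Put $\delta=d_t/2$. Then $s_\delta\sim s_{h_t}$, and (A.7) at resolution $h_t$ gives $m_t\le(1+o(1))s_\delta$.

The view $\theta_{t+1}$ splits a gap into two parts. Let $y_t$ and $z_t$ be their $\mu_\delta$-lengths, so that $y_t+z_t\le1+o(1)$. The arc $[\theta_{t+1},\theta_{t+1}+\delta]$ is unseen. Lemmas 6.1(a) and 6.3(a) therefore give
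$$\Gamma(y_t+\eta,z_t+\eta)\le1+\eta$$
for each $\eta>0$ and all large $t$. By (6.2), the only possible limit points of $(y_t,z_t)$ are $(\alpha,1-\alpha)$ and $(1-\alpha,\alpha)$.

It follows that $m_t\sim s_{h_t}\to0$. Moreover, view $t+1$ splits a gap of weight $(1-o(1))m_t$ in the proportions $\alpha+o(1)$ and $1-\alpha+o(1)$, in some order.

**Proof Step 3 (Exact splitting).** For a finite word $\omega$ with letters in $\{\alpha,1-\alpha\}$, let $\pi_\omega$ be the product of its letters. Start with an interval of weight $x$, and split every piece of weight above $1$ in the exact proportions $\alpha$ and $1-\alpha$. The final number of pieces is
$$n(x)=1+\#\{\omega:x\pi_\omega>1\}.$$
Let the random walk $R_j$ have steps $-\log\alpha$ and $-\log(1-\alpha)$, taken with probabilities $\alpha$ and $1-\alpha$. Its mean step is $H$, and
$$\frac{n(x)-1}x=\mathbb E\sum_{j\ge0}e^{R_j-\log x}\,\mathbf 1\{R_j<\log x\}.$$

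The steps are non-lattice. Indeed, $\alpha=\sqrt2-1$ and $1-\alpha=2-\sqrt2$ have norms $-1$ and $2$ in $\mathbb Q(\sqrt2)$, so no positive powers of them coincide. The key renewal theorem gives $n(x)/x\to1/H$.

**Proof Step 4 (Part b).** Fix a large $K$ and a small $\eta>0$. Given $t$, let $t_0$ be the first time with $m_{t_0}\le Km_t$. Then $t_0\to\infty$ as $t\to\infty$.

A gap present at time $t_0$ was created by some view $r+1\le t_0$, and $m_r>Km_t$. For large $t$, the index $r$ is large too, because early gaps have weights bounded away from zero. By Step 2, every gap $J$ at time $t_0$ therefore has weight $x_Jm_t$ with $K/3\le x_J\le K$.

Between times $t_0$ and $t$, only gaps of weight at least $(1-o(1))m_t$ are split, and all gaps of weight above $m_t$ are split. The descendants of $J$ thus form a tree whose depth is bounded in terms of $K$. Since the depth is bounded, the descendant labelled $\omega$ has weight $(1+o(1))x_J\pi_\omega m_t$, uniformly in $J$ and $\omega$. There are $t$ gaps at time $t$, so for large $t$,
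$$\sum_Jn\big((1-\eta)x_J\big)\le t\le\sum_Jn\big((1+\eta)x_J\big).$$

We have $\sum_Jx_J=m_t^{-1}\int W$. Let $t\to\infty$, and then $K\to\infty$ and $\eta\to0$. Step 3 gives $tm_t\to H^{-1}\int W$. Since $m_t\sim s_{h_t}$, this means $t\sim\Lambda_{h_t}/H$.

For $T=T(\varepsilon)$ we have $h_T\le\varepsilon<h_{T-1}$, and $\Lambda_\varepsilon$ is monotone in $\varepsilon$. Hence $T(\varepsilon)\sim\Lambda_\varepsilon/H$, and Theorem 6.1 gives (b).

**Proof Step 5 (Part c).** Take any sequence of views and a small $\gamma>0$. Apply the theorem of de Bruijn and Erdős to the circle parametrized by normalized weight. For infinitely many $t$,
$$m_t\ge\frac{1-\gamma}{t\log2}\int W.$$
For such $t$, choose $\varepsilon$ with $\Lambda_\varepsilon=t\log2/(1-2\gamma)$. Then some gap of $\theta_{1:t}$ has $\mu_\varepsilon$-length at least $(1-\gamma)/(1-2\gamma)>1$. By (A.7), $\theta_{1:t}$ does not resolve $f$ when $t$ is large. Therefore
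$$T(\varepsilon)>t=\frac{1-2\gamma}{\log2}\,\Lambda_\varepsilon.$$
Since $N^\star\sim\Lambda_\varepsilon$ and $\gamma$ is arbitrary, (c) follows. ∎
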